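# Temporal Dependence Costs a Factor of Two: Decoupling Offline Data in Linear MDPs and Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline reinforcement learning (RL) is much easier to analyze when different time steps have independent samples, but real datasets consist of trajectories. For large state spaces, the known generic remedy assigns each trajectory to one of the $H$ steps, which loses a factor of $H$. We show that the loss can be reduced to a factor of two in linear MDPs and linear Markov games (MGs). From $K\ge\tilde\Omega(d)$ trajectories of an unknown Markov behavior policy, a polynomial-time procedure selects almost $K/2$ transitions per step. Up to a small total variation error, these are i.i.d. within each step and independent across steps. Their sampling distributions match the original ones up to a factor close to one and a lost mass of $\tilde O(d/K)$. No coverage assumption is needed, and any learning algorithm can be run on the output. The factor two and the lost mass are optimal for subsampling, and without the feature map a factor of order $H$ is unavoidable. We give two applications. A single mixing trajectory of length $T$ yields almost $T/2$ i.i.d. transitions, with the mixing time affecting only the burn-in and the lost mass. Offline zero-sum linear MGs with unilateral concentrability $C^*$ have minimax sample complexity $\tilde\Theta(C^*dH^3/\epsilon^2)$, attained in polynomial time without burn-in.

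## 1 Introduction

Many offline RL algorithms work backward in time: the value estimate at step $h+1$ becomes the regression target at step $h$. When both regressions use the same trajectories, the target is correlated with the regression noise. For linear MDPs of dimension $d$, Jin et al. (2021) handle this either by uniform concentration, which inflates the error by $\sqrt d$, or by $H$-fold splitting, which inflates the sample size by $H$. Min et al. (2021) assume that the steps are sampled independently.

Xiong et al. (2023) singled out this dependence as the main obstacle to sharp guarantees, and observed that the analysis of Yin et al. (2022) also needs the independence assumption. They avoided the assumption for pessimistic value iteration by a reference-advantage decomposition. That argument is tied to estimates that converge uniformly to $V^*$. It requires the feature covariance to have smallest eigenvalue $\kappa>0$, and its sharpest form needs $K\ge\tilde\Omega(d^2H^6/\kappa)$ trajectories. This leaves a more basic question:

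> *Under linear function approximation, how much independent data is contained in a set of trajectories?*

We show that the answer is half of it. Our contributions are the following.

- **A reduction for all algorithms.** We extract $(1-\alpha)K/2$ independent transitions per step, for any fixed $\alpha>0$ (Theorem 1). It suffices that $K\ge\tilde\Omega(d)$. The state space may be continuous, the behavior policy is unknown, and the horizon enters the threshold only logarithmically.
- **Matching lower bounds.** No subsampling method can keep more than half of the data. A method that substantially beats splitting must lose mass $\Omega(d/K)$ and must use the features (Theorem 2).
- **Two applications.** We reduce Markovian sampling to i.i.d. sampling without a multiplicative mixing time (Theorem 3). We also determine the minimax sample complexity of offline zero-sum linear MGs under unilateral concentrability (Theorems 4 and 5).

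### 1.1 Related Work

**Subsampling for independence.** The closest work is the two-fold subsampling of Li et al. (2024) for tabular MDPs. They trim the number of samples at each state to a level fixed by auxiliary data. Wang et al. (2024) apply this state-by-state trimming to robust linear MDPs. It retains nothing when states do not recur, which is the usual situation under function approximation. We borrow the idea of fixing a target on auxiliary data.

**Learning from one trajectory.** Thinning and blocking (Yu, 1994) lose a factor of the mixing time. Better results are known for particular regression problems (Nagaraj et al., 2020; Ziemann and Tu, 2022). In tabular chains, return times give independent samples (e.g., Lee et al., 2026). Our reduction is not tied to an estimator and needs no returns.

**Offline MGs.** Cui and Du (2022) and Zhong et al. (2022) identified unilateral coverage, and Yan et al. (2022) obtained sharp tabular rates. Zhong et al. (2022) and Xiong et al. (2023) give efficient algorithms for linear MGs. Zhang et al. (2023) treat general function classes without computational guarantees. Li et al. (2026) study the online linear problem.

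**Tools.** Selecting a sample with prescribed feature totals is the idea of balanced sampling (Deville and Tillé, 2004). Our weights are a variant of those of Maronna (1976), computed by a contraction as in Cohen and Peng (2015). Lemma 2 adapts the $L_1$ embedding argument of Talagrand (1990).

## 2 Offline Linear MDPs and Markov Games

**Notations.** We write $\|v\|_G=\sqrt{v^\top Gv}$ and $y_+=\max\{y,0\}$, and $[y]_{[a,b]}$ clips $y$ to $[a,b]$. Total variation distance is $\mathrm{TV}$. The symbol $\lesssim$ hides absolute constants, and $\tilde O$ also hides polylogarithmic factors.

**Model.** The state space $\mathcal S$ and the action spaces are standard Borel. We write $z=(x,a)$ in an MDP and $z=(x,a,b)$ in a two-player game, so that one definition covers both (Jin et al., 2020; Xie et al., 2020).

**Definition 1 (Linear model).** There is a known feature map with $\|\phi(z)\|_2\le1$ such that, for all $h\in[H]$,
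$$\mathbb P_h(\cdot\mid z)=\phi(z)^\top\mu_h(\cdot),\qquad r_h(z)=\phi(z)^\top\theta_h\in[0,1].$$
The unknown parameters satisfy $\|\theta_h\|_2\le\sqrt d$, and $\|\int g\,d\mu_h\|_2\le\sqrt d$ whenever $|g|\le1$.

**Offline data.** We observe $K$ i.i.d. trajectories $(z_1^\tau,r_1^\tau,\dots,z_H^\tau,r_H^\tau,x_{H+1}^\tau)$ of an unknown Markov behavior policy $\pi^b$. Let $p_h$ and $d_h^b$ be the laws of $x_h$ and $z_h$.

**Independent data.** For a distribution $q$ on $\mathcal S$, let $\mathsf R_h(q)$ be the law of the transition $(z,r_h(z),x')$ in which $x\sim q$, the actions follow $\pi_h^b(\cdot\mid x)$, and $x'\sim\mathbb P_h(\cdot\mid z)$. The map $\mathsf R_h$ extends linearly to signed measures and does not increase their total variation norm. The independence assumption says that the dataset has law
$$\mathrm{Ind}(q,m)=\bigotimes_{h=1}^H\mathsf R_h(q_h)^{\otimes m},\qquad q=(q_1,\dots,q_H).$$

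## 3 Preliminaries and Technical Challenges

We call $q_h$ **$(\alpha,\eta)$-close** to $p_h$ if every measurable set $E$ satisfies
$$(1-\alpha)p_h(E)-\eta\le q_h(E)\le(1+\alpha)p_h(E).$$
Let $d_h^q$ be the law of $z$ under $\mathsf R_h(q_h)$. Averaging over actions and integrating over level sets gives, for every $g$ with values in $[0,1]$,
$$(1-\alpha)\mathbb E_{d_h^b}g-\eta\le\mathbb E_{d_h^q}g\le(1+\alpha)\mathbb E_{d_h^b}g.\tag{1}$$

**Definition 2 (Decoupler).** A *subsampler* outputs, for each $h$, a list $\mathcal D_h$ of the step-$h$ transitions of $m$ distinct trajectories. It is an *$(m,\alpha,\eta,\delta)$-decoupler* if, on every instance, the law of $(\mathcal D_1,\dots,\mathcal D_H)$ is within TV distance $\delta$ of a mixture of laws $\mathrm{Ind}(q,m)$ in which every $q_h$ is $(\alpha,\eta)$-close to $p_h$.

Splitting is a decoupler with $m=\lfloor K/H\rfloor$. Two difficulties arise in doing better.

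**Long memory.** It is not enough to use separate trajectories for odd and even steps. A random label drawn at step 1 may persist for the whole episode. Its frequency at every later step then reveals the noise at step 1.

**Rare directions.** In a linear model, this memory passes through the features, so we will erase it by forcing the expected feature of each selected sample to equal a fixed target. The target must be a bounded reweighting of the observed features. Without coverage, even the true mean feature can lie outside their span.

## 4 Decoupling by Balanced Rejection Sampling

**The sampler.** Fix $h\ge2$ and let $v_\tau=\phi(z^\tau_{h-1})$. Suppose that $k$ trajectories remain, and that weights $\lambda_\tau\in[0,1]$ satisfy $\frac1k\sum_\tau\lambda_\tau v_\tau=\psi$. Draw one trajectory uniformly and accept it with probability $\lambda_\tau$. Conditionally on the histories up to $z_{h-1}$,
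$$\Pr(\text{accept and }x_h\in E)=\frac1k\sum_\tau\lambda_\tau v_\tau^\top\mu_{h-1}(E)=\psi^\top\mu_{h-1}(E).$$
The right side does not depend on those histories. We remove the drawn trajectory *whether or not it was accepted*, and then recompute the weights. The remaining trajectories therefore always form an i.i.d. sample, so the same target stays attainable until the pool is almost empty.

**The target.** We take $\psi$ to be a pilot mean in which rare directions are downweighted. For $G\succ0$, define
$$s_G(v)=\min\Big\{1,\big(L/\|v\|_{G^{-1}}^2\big)^{(1-\xi)/2}\Big\}.$$
With a small absolute constant $c_0$, the parameters are
$$\zeta=\frac\alpha{16},\quad\delta'=\frac\delta{10HK},\quad\iota=\log\frac d{\delta'},\quad\gamma=\frac{\delta'^2}d,\quad\xi=\frac1{\log(1/\gamma)},$$
$$n_0=\lceil\zeta K\rceil,\quad n=\lfloor K/2\rfloor-n_0,\quad L=\frac{c_0\zeta^2n_0}{\iota^3},\quad m=\Big\lceil\frac{(1-\alpha)K}2\Big\rceil.$$

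**Algorithm 1 (LinDecouple).**

1. Form two pilot sets of size $n_0$, an odd pool of size $n$ and an even pool of size $n$, all disjoint.
2. Let $\mathcal D_1$ be the step-1 transitions of the first $m$ trajectories of the odd pool.
3. For $h=2,\dots,H$, with $v_\tau=\phi(z_{h-1}^\tau)$:
   - Starting from $G=I$, repeat $\lceil\xi^{-1}\log\xi^{-1}\rceil$ times the update $G\leftarrow\gamma I+\frac1{n_0}\sum_{\tau\in\text{pilot 1}}s_G(v_\tau)^2v_\tau v_\tau^\top$.
   - Set $s=s_G$ and $\psi=\frac{1-3\zeta}{n_0}\sum_{\tau\in\text{pilot 2}}s(v_\tau)v_\tau$.
   - Let $\mathcal I_n$ be the entire pool with the parity of $h$.
   - For $k=n,\dots,n_0+1$, minimize $\|\frac1k\sum_{\tau\in\mathcal I_k}\lambda_\tau v_\tau-\psi\|_2$ over $\lambda\in[0,1]^{\mathcal I_k}$. Then draw $\tau$ uniformly from $\mathcal I_k$, accept it with probability $\lambda_\tau$, and set $\mathcal I_{k-1}=\mathcal I_k\setminus\{\tau\}$.
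   - Let $\mathcal D_h$ be the step-$h$ transitions of the first $m$ accepted trajectories. If there are too few, complete the list arbitrarily.

The main computational cost is at most $HK$ box-constrained least-squares problems.

**Theorem 1 (LinDecouple).** *There is an absolute constant $C_0$ with the following property. Let $\alpha\in(0,1/2]$ and $\delta\in(0,1)$, and suppose that*
$$\eta:=\frac{C_0\,d\,\iota^3}{\alpha^3K}\le\alpha.$$
*Then Algorithm 1 is an $(m,\alpha,\eta,\delta)$-decoupler for linear MDPs and linear MGs, with $m\ge(1-\alpha)K/2$.*

Definition 2 immediately gives a transfer principle.

**Corollary 1 (Black-box transfer).** *Under the condition of Theorem 1, suppose that an algorithm succeeds with probability at least $1-\delta_1$ on $\mathrm{Ind}(q,m)$ whenever every $q_h$ is $(\alpha,\eta)$-close to $p_h$. Preceded by LinDecouple, it succeeds with probability at least $1-\delta_1-\delta$ on $K$ trajectories.*

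**Interpretation of the result.** Nothing is assumed about the downstream algorithm. Its value estimates need not have small covering numbers or converge to a reference function. The usual coverage conditions carry over by (1). Concentrability is preserved up to the lost mass, as Section 6.2 illustrates. If the feature covariance has smallest eigenvalue $\kappa$ and $\eta\le\alpha\kappa$, then taking $g=(w^\top\phi)^2$ for unit vectors $w$ shows that the covariance changes by a factor within $1\pm2\alpha$.

| Method | State space | Samples per step | Further requirement |
|---|---|---|---|
| Splitting (Jin et al., 2021) | general | $K/H$ | none |
| Trimming (Li et al., 2024) | finite | $\Omega(K)$ | states recur |
| Theorem 1 | general | $(1-\alpha)K/2$ | linear model, $K\ge\tilde\Omega(d/\alpha^4)$ |

*Table 1: Ways of obtaining independence across time steps.*

## 5 Limits of Decoupling

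**Theorem 2 (Lower bounds for decoupling).** *Let $H\ge2$, $\alpha\le1/2$ and $\delta\le1/10$. Every $(m,\alpha,\eta,\delta)$-decoupler for $d$-dimensional linear MDPs satisfies the following.*

1. *$m\le K/2$.*
2. *If $2\le d\le K$ and $m\ge20K/H$, then $\eta\ge(d-1)/(30K)$.*
3. *If it has no access to $\phi$ and $d\ge3000H^2$, then $m<20K/H$, however large $K$ is.*

For fixed $\alpha$, the lost mass in Theorem 1 is therefore optimal up to logarithms. Part 3 shows that low rank alone is not enough: the price of temporal dependence is $2$ with known features, and can be of order $H$ with unknown ones.

The Markov property of $\pi^b$ is also needed. Take i.i.d. uniform states on $[0,1]$, so that $d=1$, and let the action $a_h$ record $(x_1,\dots,x_h)$. A trajectory selected twice displays its earlier next state inside its later action. Independence then forces $m\le K/H$.

## 6 Extensions

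### 6.1 A Single Trajectory

Consider a time-homogeneous linear model and a stationary behavior policy. Suppose the state chain has a stationary law $p$, and that from every starting state its law after $t_{\rm mix}$ steps is within TV distance $1/4$ of $p$. We observe $T$ consecutive transitions from an arbitrary start.

**Theorem 3 (From Markovian to i.i.d. sampling).** *Let $\alpha\in(0,1/2]$, $\eta\in(0,\alpha/4]$ and $\delta\in(0,1)$. For an absolute constant $C_1$, suppose that*
$$T\ge\frac{C_1\,d\,t_{\rm mix}\log^4(20dT/\delta)}{\alpha^4\eta}.$$
*A polynomial-time procedure, which need not know $t_{\rm mix}$, selects $N\ge(1-\alpha)T/2$ of the transitions. Their joint law is within TV distance $\delta$ of a mixture of laws $\mathsf R(q)^{\otimes N}$ in which $q$ is $(\alpha,\eta)$-close to $p$.*

Thinning retains only $O(T/t_{\rm mix})$ samples. With Theorem 3, a guarantee for i.i.d. transitions from such a $q$ holds on one trajectory with about half the nominal sample size, whatever the algorithm or the objective.

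### 6.2 Linear Two-player Zero-sum Markov Game

Let the two players have $A$ and $B$ actions. For Markov policies $\pi,\nu$, let $V^{\pi,\nu}$ be the expected total reward from $x_1\sim p_1$, and let $d_h^{\pi,\nu}$ be the law of $z_h$. The duality gap is
$$\mathrm{Gap}(\pi,\nu)=\sup_{\pi'}V^{\pi',\nu}-\inf_{\nu'}V^{\pi,\nu'}.$$

**Assumption 1 (Unilateral concentrability).** Some Nash equilibrium $(\pi^*,\nu^*)$ satisfies $d_h^{\pi^*,\nu}\le C^*d_h^b$ and $d_h^{\pi,\nu^*}\le C^*d_h^b$ for all $h,\pi,\nu$.

After decoupling, pessimistic minimax value iteration can use a bonus multiplier that is only logarithmic. We combine it with weights that depend on both variance and uncertainty, following Zhou et al. (2021) and Zhou and Gu (2022). The algorithm is given in Appendix C.

**Theorem 4 (Upper bound for MG).** *Under Assumption 1, a polynomial-time algorithm that does not know $C^*$ achieves, for every $K$ and with probability at least $1-\delta$,*
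$$\mathrm{Gap}(\hat\pi,\hat\nu)\le\tilde O\Big(\sqrt{C^*dH^3/K}\Big).$$
*The hidden factor is polynomial in $\log(2dHKAB/\delta)$.*

**Theorem 5 (Lower bound for MG).** *Let $d\ge16$, $H\ge4$ and $C^*\ge8$. For every algorithm and every $K$, some linear MG with $A=2$ and $B=1$ satisfies Assumption 1 and has*
$$\mathbb E\,\mathrm{Gap}(\hat\pi,\hat\nu)\gtrsim\min\Big\{H,\sqrt{C^*dH^3/K}\Big\}.$$

| | Trajectories for gap $\epsilon$ | Needs $\kappa>0$ |
|---|---|---|
| Zhong et al. (2022) | $C^*d^3H^4/\epsilon^2$ | no |
| Xiong et al. (2023) | $C^*d^2H^3/\epsilon^2+d^2H^6/\kappa$ | yes |
| Theorems 4 and 5 | $C^*dH^3/\epsilon^2$ | no |

*Table 2: Efficient algorithms under Assumption 1, up to logarithms. The first two rows come from the published instance-dependent bounds by the Cauchy–Schwarz inequality.*

**Compared to Xiong et al. (2023).** Their lower bound uses exponentially many actions, so it does not conflict with Theorem 4. Their upper bound is stated through feature norms and can remain informative when $C^*$ is infinite. The comparison in Table 2 concerns Assumption 1 only.

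## 7 Conclusion

In a linear model with known features, half of a trajectory dataset can be turned into independent data, and subsampling cannot keep more. Temporal dependence can thus be removed once, in preprocessing, for all algorithms. Our results need exact linearity and a fixed Markov behavior policy, and we have not optimized the powers of $\alpha$ and $\iota$. Decoupling under misspecified or learned features remains open.

## A Auxiliary Lemmas

Fix $h\ge2$ and let $v$ have the law of $\phi(z_{h-1})$. We first choose $c_0$ small and then $C_0$ large, so that the condition of Theorem 1 implies
$$e^2d/L\le\eta/16\le\zeta,\qquad L\ge1,\qquad\zeta^2n_0\ge\iota,\qquad\zeta K\ge5,\qquad4\delta'\le\eta.\tag{2}$$
Note also that $1/(2\iota)\le\xi\le1/4$. Standard inequalities are collected in Appendix E.

**Lemma 1 (Weights).** *Let $u=s(v)v$ and $M=\gamma I+\mathbb E\,uu^\top$, where the expectation is over a fresh $v$. With probability at least $1-\delta'$ over pilot 1,*
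$$\|u\|_{M^{-1}}^2\le L':=e^5L\ \text{ for all }v,\qquad\Pr(s(v)<1)\le e^2d/L.$$

*Proof.* The positive definite cone is complete under the Thompson metric
$$\Delta(G,G')=\min\{c\ge0:e^{-c}G\preceq G'\preceq e^cG\}.$$
Let $F(G)=\gamma I+\mathbb E[s_G(v)^2vv^\top]$, and let $\hat F$ be its empirical version on pilot 1. If $\Delta(G,G')=c$, then $s_G^2/s_{G'}^2$ lies between $e^{-(1-\xi)c}$ and $e^{(1-\xi)c}$. Hence $F$ and $\hat F$ are $(1-\xi)$-contractions. The fixed point $G_*$ of $F$ satisfies $\gamma I\preceq G_*\preceq(1+\gamma)I$, so $\Delta(I,G_*)\le1/\xi$.

For any $G\succeq\gamma I$, we have $\|v\|^2_{G^{-1}}\le1/\gamma$, and therefore
$$s_G(v)^2\|v\|_{G^{-1}}^2\le L^{1-\xi}\gamma^{-\xi}\le eL.\tag{3}$$
Thus the positive semidefinite matrix $X=s_{G_*}(v)^2G_*^{-1/2}vv^\top G_*^{-1/2}$ has $\|X\|\le eL$, $\mathbb EX\preceq I$ and $\|\mathbb EX^2\|\le eL$. By Lemma 5, with probability $1-\delta'$ its pilot average differs from $\mathbb EX$ by
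$$O\big(\sqrt{L\iota/n_0}+L\iota/n_0\big)\le\xi/2.$$
On this event $\Delta(\hat F(G_*),G_*)\le\xi$, so the iterates satisfy
$$\Delta(G_{j+1},G_*)\le(1-\xi)\Delta(G_j,G_*)+\xi.$$
The final iterate $G$ therefore has $\Delta(G,G_*)\le2$. Since $M=F(G)$, we get $\Delta(M,G_*)\le2$ and $\Delta(M,G)\le4$. The first claim now follows from (3).

If $s(v)<1$, then $y:=\|v\|_{G_*^{-1}}^2>e^{-2}L$, and so $s_{G_*}(v)^2y\ge\min\{y,L\}\ge e^{-2}L$. On the other hand, $\mathbb E[s_{G_*}(v)^2y]=\operatorname{Tr}\mathbb EX\le d$. Markov's inequality gives the second claim. ∎

Condition on this event. Define the norm
$$N(w)=\mathbb E|w^\top u|+\sqrt\gamma\|w\|_2.$$
Call a sample $v_1,\dots,v_k$ **regular** if, with $u_i=s(v_i)v_i$,
$$\Big|\frac1k\sum_i(w^\top u_i)_+-\mathbb E(w^\top u)_+\Big|\le\zeta N(w)\qquad\text{for all }w\in\mathbb R^d.$$

**Lemma 2 (Regularity).** *A fresh i.i.d. sample of size $k\ge n_0$ is regular with probability at least $1-\delta'$.*

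*Proof.* By homogeneity it suffices to treat $N(w)\le1$. For any $y\in\mathbb R^d$, expanding $w^\top y=w^\top MM^{-1}y$ and using $M\succeq\gamma I$ gives
$$|w^\top y|\le\mathbb E_u\big[|w^\top u|\,|u^\top M^{-1}y|\big]+\sqrt\gamma\|w\|_2\|y\|_{M^{-1}}.\tag{4}$$
Taking $y$ to be any value of $u$, Lemma 1 yields $|w^\top u|\le L'$. Hence also $\mathbb E(w^\top u)^2\le L'$.

Next take $y=\frac1k\sum_i\sigma_iu_i$ with independent random signs $\sigma_i$. Let $p=\log L'\lesssim\iota$, and let $p'$ be its conjugate exponent. Interpolation between $L_1$ and $L_\infty$ gives $\|w^\top u\|_{L_{p'}}\le L'^{1/p}=e$. By (4) and Hölder's inequality,
$$\sup_{N(w)\le1}|w^\top y|\le e\big(\mathbb E_u|u^\top M^{-1}y|^p\big)^{1/p}+\|y\|_{M^{-1}}.$$
For fixed $u$, the variables $\sigma_iu^\top M^{-1}u_i$ are centered and bounded by $L'$, and have variance at most $\|u\|^2_{M^{-1}}\le L'$. Moreover, $\mathbb E\|y\|^2_{M^{-1}}\le L'/k$. Jensen's inequality, Fubini's theorem and the moment bound of Lemma 5 give
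$$\mathbb E\sup_{N(w)\le1}|w^\top y|\lesssim\sqrt{L\iota/k}+L\iota/k.$$
By Lemma 6, the deviation in the definition of regularity has the same order with probability $1-\delta'$. This is at most $\zeta$ when $c_0$ is small. ∎

**Lemma 3 (The target is attainable).** *If pilot 2 and $v_1,\dots,v_k$ are both regular, then*
$$\min_{\lambda\in[0,1]^k}\Big\|\frac1k\sum_i\lambda_iv_i-\psi\Big\|_2\le\sqrt\gamma.$$

*Proof.* By the minimax theorem, the left side equals
$$\max_{\|w\|_2\le1}\Big\{w^\top\psi-\frac1k\sum_i(w^\top v_i)_+\Big\}.$$
Fix such a $w$ and put $a_\pm=\mathbb E(\pm w^\top u)_+$. Regularity of pilot 2, applied to $w$ and $-w$, gives
$$w^\top\psi\le(1-3\zeta)\big(a_+-a_-+2\zeta N(w)\big).$$
Since $0\le s\le1$, regularity of the other sample gives $\frac1k\sum_i(w^\top v_i)_+\ge a_+-\zeta N(w)$. As $1-3\zeta\ge3\zeta$, the difference is at most
$$-3\zeta(a_++a_-)+3\zeta N(w)\le\sqrt\gamma.\qquad∎$$

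## B Proofs for LinDecouple

### B.1 Proof of Theorem 1

**Step 1: The sampling distributions.** Set $q_1=p_1$. For $h\ge2$, let $\bar u$ and $\bar s$ be the averages of $u$ and $s(v)$ over pilot 2. Call the pilots *good* if, at every step, Lemma 1 holds, pilot 2 is regular, and $\bar s\ge1-2\zeta$. Lemma 1 and (2) give $\mathbb Es(v)\ge1-\zeta$. By Lemmas 1 and 2 and Hoeffding's inequality, the pilots are good with probability at least $1-3H\delta'$. If they are not, define $q_h=p_h$ for all $h$. From now on, condition on good pilots.

The measure $q_h'=\bar u^\top\mu_{h-1}/\bar s$ is a mixture of transition laws, hence a probability measure. It satisfies
$$\psi^\top\mu_{h-1}=\rho_hq_h',\qquad\rho_h:=(1-3\zeta)\bar s\in[1-5\zeta,1].$$
For a measurable set $E$, put $w=\mu_{h-1}(E)$. Then $\|w\|_2\le\sqrt d$ and $w^\top u=s(v)\mathbb P_{h-1}(E\mid z_{h-1})\ge0$. By Lemma 1 and (2),
$$p_h(E)-\eta/16\le\mathbb E\,w^\top u\le p_h(E).$$
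Regularity and $\sqrt{\gamma d}=\delta'$ give $|w^\top\bar u-\mathbb Ew^\top u|\le\zeta\,\mathbb Ew^\top u+\zeta\delta'$. Dividing by $\bar s\in[1-2\zeta,1]$, we obtain
$$(1-\zeta)p_h(E)-\eta/16-\delta'\le q_h'(E)\le(1+\alpha)p_h(E)+\delta'.$$

The positive part of $q_h'-(1+\alpha)p_h$ thus has mass at most $\delta'$, and its negative part has larger mass. Subtract the positive part from $q'_h$ and add the multiple of the negative part that has the same mass. The result is a probability measure $q_h\le(1+\alpha)p_h$ with $\mathrm{TV}(q_h,q_h')\le\delta'$. By (2), it is $(\alpha,\eta)$-close to $p_h$. Given the instance, it depends only on the pilots.

**Step 2: One round.** Let $W_{h,k}$ be the step-$h$ transition accepted in round $k$, or the symbol $\bot$ after a rejection. Order these variables as the algorithm produces them. Let $\mathcal G_{h,k}$ be the $\sigma$-field generated by:

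- the pilots and the entire pool of the other parity;
- the current pool's trajectories up to and including $z_{h-1}$;
- the algorithm's random draws before this round;
- the step-$h$ transitions of the trajectories already removed at this step.

The list $\mathcal D_1$ and all earlier $W$'s are $\mathcal G_{h,k}$-measurable. Indeed, an earlier step $h'$ of the same parity involves only variables up to $x_{h'+1}$, and $h'+1\le h-1$.

The selection at step $h$ never reads a step-$h$ transition. By independence of the trajectories and the Markov property, the transition of each $\tau\in\mathcal I_k$ has conditional law $\mathsf R_h(v_\tau^\top\mu_{h-1})$. Away from $\bot$, the conditional law of $W_{h,k}$ is therefore
$$\mathsf R_h(y^\top\mu_{h-1}),\qquad y=\frac1k\sum_{\tau\in\mathcal I_k}\lambda_\tau v_\tau.$$

If the features in $\mathcal I_k$ are regular, Lemma 3 gives $\|y-\psi\|_2\le\sqrt\gamma$. The signed measure $(y-\psi)^\top\mu_{h-1}$ then has total variation norm at most $\delta'$. So the conditional law of $W_{h,k}$ is within TV distance $2\delta'$ of
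$$Q_h:=(1-\rho_h)\,\mathrm{Dirac}_\bot+\rho_h\mathsf R_h(q_h).$$

Removal does not depend on acceptance, so $\mathcal I_k$ is a uniformly random subset of the pool, independent of the data. Given only the pilots, its features are an i.i.d. sample. By Lemma 2, they fail to be regular with probability at most $\delta'$. Hence
$$\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(W_{h,k}\mid\mathcal G_{h,k}),Q_h\big)\le3\delta'.$$

**Step 3: All rounds.** The list $\mathcal D_1$ has law exactly $\mathsf R_1(q_1)^{\otimes m}$. By Lemma 7, at a TV cost of $3HK\delta'/2$ we may replace the $W_{h,k}$ by variables with laws $Q_h$ that are independent of each other and of $\mathcal D_1$.

Extend each step's sequence to an infinite i.i.d. sequence. The first $m$ entries different from $\bot$ at each step, together with $\mathcal D_1$, have law exactly $\mathrm{Ind}(q,m)$. By (2), each step has $n-n_0\ge(1-5\zeta)K/2$ rounds. The expected number of acceptances in these rounds is at least
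$$(1-10\zeta)K/2=(1-\alpha)K/2+3\zeta K.$$
By Hoeffding's inequality, the extension is needed with probability at most $\delta'$ per step. Averaging over the pilots, the total error is at most $H(4+3K/2)\delta'\le\delta$. ∎

### B.2 Proof of Theorem 3

Set $\alpha'=\alpha/4$ and
$$K=\Big\lceil\frac{C_0d\log^3(20dT/\delta)}{\alpha'^3\eta}\Big\rceil,\qquad\ell=\lfloor T/K\rfloor,\qquad g=\lceil\alpha'\ell\rceil,\qquad H=\ell-g.$$
Cut the trajectory into $K$ blocks of $\ell$ transitions, and discard the first $g$ transitions of each block. From any state, the law after $g$ steps is within $2^{-\lfloor g/t_{\rm mix}\rfloor}$ of $p$. For large $C_1$, this is at most $\delta/(2K)$, and also $\alpha'T/K\ge3$. By Lemma 7, the retained blocks are within TV distance $\delta/2$ of $K$ independent stationary trajectories.

Run Algorithm 1 with parameters $(\alpha',\delta/2)$. Since $HK\le T$, its lost mass is at most $\eta\le\alpha'$. Make two changes: discard $\mathcal D_1$, and reuse the pair $(s,\psi)$ of step 2 at all later steps. By stationarity, the features have the same law at every step, so the proof of Theorem 1 applies unchanged and gives $q_2=\dots=q_H$. The output has size
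$$(H-1)m\ge\big((1-\alpha')T/K-3\big)(1-\alpha')K/2\ge(1-\alpha)T/2.\qquad∎$$

## C Algorithm and Proof for Markov Games

If the condition of Theorem 1 fails with parameters $(1/2,\delta/2)$, then $K\le\tilde O(d)$ and Theorem 4 follows from $\mathrm{Gap}\le H$. Otherwise, run Algorithm 1 with these parameters and set
$$J=\lceil\log_2m\rceil,\quad m'=\lfloor m/J\rfloor,\quad\delta_0=\frac\delta{20HK^2d^{3/2}AB},\quad\beta=6\log\frac6{\delta_0}.$$

**Algorithm 2 (Max-player).** Set $V_{H+1}=0$. For $h=H,\dots,1$:

1. Split $\mathcal D_h$ into $J$ batches of size $m'$, and set $S_0\equiv H^2$.
2. For $j=1,\dots,J$, write batch $j$ as $(z_i,r_i,x_i')_{i\le m'}$, with $\phi_i=\phi(z_i)$.
   - Starting from $\Sigma_0=I/(dH^2)$, compute
   $$\omega_i=S_{j-1}(z_i)+H\|\phi_i\|_{\Sigma_{i-1}^{-1}},\qquad\Sigma_i=\Sigma_{i-1}+\phi_i\phi_i^\top/\omega_i,\qquad\Sigma=\Sigma_{m'}.$$
   - For the three responses $y_i=r_i$, $V_{h+1}(x_i')$ and $V_{h+1}(x_i')^2/H$, form $\phi(z)^\top\Sigma^{-1}\sum_i\phi_iy_i/\omega_i$. Call these estimates $\hat f_0,\hat f_1,\hat f_2$.
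   - Set $\Gamma_j(z)=\beta\|\phi(z)\|_{\Sigma^{-1}}$ and $S_j=\big[H\hat f_2-[\hat f_1]_{[0,H]}^2+3H\Gamma_j\big]_{[1,H^2]}$.
3. With the last batch's estimates, set $Q_h=[\hat f_0+\hat f_1-2\Gamma_J]_{[0,H-h+1]}$.
4. Let $(\hat\pi_h(x),\nu_h'(x))$ be an equilibrium of the matrix game $Q_h(x,\cdot,\cdot)$, and let $V_h(x)$ be its value.

The min-player obtains $\hat\nu$ by exchanging roles and using the reward $1-r_h=\phi^\top(\mu_h(\mathcal S)-\theta_h)$. Matrix games are solved only at states where they are needed, so the running time is polynomial.

By Corollary 1, we may assume that the data have law $\mathrm{Ind}(q,m)$. Then $V_{h+1}$ is independent of $\mathcal D_h$. Write
$$e_h=r_h+\mathbb P_hV_{h+1}-Q_h\in[-H,H],\qquad\sigma_h^2=\mathbb P_hV_{h+1}^2-(\mathbb P_hV_{h+1})^2.$$

**Lemma 4 (One-step error).** *With probability at least $1-\delta/4$, for every $h$ there are a set $\mathcal N_h$ and a function $\ell_h$ with values in $[0,1]$ such that*
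$$\sup_{\pi,\nu}d_h^{\pi,\nu}(\mathcal N_h)\le1/m,\qquad\mathbb E_{d_h^q}\ell_h\le\tilde O(d/m),$$
*and, outside $\mathcal N_h$,*
$$0\le e_h\le8\sqrt{\ell_h(1+\sigma_h^2)}+32H\ell_h+4H/m.$$

*Proof.* Fix $h$ and condition on $V_{h+1}$. Each of the three responses lies in $[0,H]$ and has a linear conditional mean $\phi^\top w$ with $\|w\|_2\le2H\sqrt d$. Each has conditional variance at most $4\sigma_h^2$, since $y\mapsto y^2/H$ is 2-Lipschitz on $[0,H]$. Say that batch $j$ is *valid at $z$* if all three estimates are within $\Gamma_j(z)$ of these conditional means. In that case,
$$\sigma_h^2(z)\le S_j(z)\le1+\sigma_h^2(z)+6H\Gamma_j(z).\tag{5}$$
Inequality (5) also holds for $j=0$, with $\Gamma_0:=H$.

*Validity at a fixed point.* Condition on the earlier batches and on the $z_i$ of batch $j$. Suppose that $S_{j-1}(z_i)\ge\sigma_h^2(z_i)$ for all $i$. Fix $z$ and let $b=\|\phi(z)\|_{\Sigma^{-1}}$. Each estimation error consists of a bias, of size at most $b\|w\|_{\Sigma_0}\le2b$, and a sum of independent centered terms. The terms are bounded by $bH\|\phi_i\|_{\Sigma^{-1}}/\omega_i\le b$. Their total variance is at most
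$$4\sum_i(\phi(z)^\top\Sigma^{-1}\phi_i)^2/\omega_i\le4b^2.$$
By Lemma 5, the batch is invalid at $z$ with probability at most $\delta_0$.

The supposition holds for batch 1. The points of batch $j+1$ are independent of the earlier batches, so by (5) the supposition first fails there with probability at most $m'\delta_0$. Let $\mathcal N_h$ be the set of points at which some batch is invalid. For each fixed $z$, we conclude that $\Pr(z\in\mathcal N_h)\le2m\delta_0$.

*Validity under all policies.* For $h\ge2$, the law of $x_h$ under any policy pair is dominated by $\sum_{l\le d}|\mu_{h-1}^{(l)}|$, which has mass at most $d^{3/2}$. For $h=1$, it equals $p_1$. Thus one deterministic measure of mass at most $d^{3/2}AB$ dominates every $d_h^{\pi,\nu}$. By Fubini's theorem and Markov's inequality, it gives $\mathcal N_h$ mass above $1/m$ with probability at most $2m^2d^{3/2}AB\delta_0$.

*Size of the bonus.* Within batch $j$, define
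$$\ell^{j,i}(z)=\frac{\|\phi(z)\|_{\Sigma_i^{-1}}^2}{S_{j-1}(z)+H\|\phi(z)\|_{\Sigma_i^{-1}}}.$$
This is nonincreasing in $i$. Since $\omega_i\ge1$, Lemma 8(a) gives
$$\sum_i\min\{1,\ell^{j,i-1}(z_i)\}\le2d\log(1+mH^2).$$
By Lemma 8(b) and monotonicity, $\mathbb E_{d_h^q}\min\{1,\ell^{j,m'}\}\le\tilde O(d/m)$ with probability $1-\delta_0$. Hence $\ell_h:=\min\{1,\beta^2\max_j\ell^{j,m'}\}$ has the claimed mean.

Fix $z\notin\mathcal N_h$. Validity gives $0\le e_h\le\min\{H,4\Gamma_J\}$, which proves the claim if $\ell_h(z)=1$. Otherwise, $\Gamma_j^2\le\ell_h(S_{j-1}+H\Gamma_j)$ for every $j$. By (5),
$$\Gamma_j\le\sqrt{\ell_hS_{j-1}}+H\ell_h\le\sqrt{\ell_h(1+\sigma_h^2)}+\tfrac12\Gamma_{j-1}+4H\ell_h.$$
Unrolling gives $\Gamma_J\le2\sqrt{\ell_h(1+\sigma_h^2)}+8H\ell_h+H/m$. The failure probabilities sum to at most $3HK^2d^{3/2}AB\delta_0\le\delta/4$. ∎

**Proof of Theorem 4.** Let $V^*=V^{\pi^*,\nu^*}$. Since $\hat\pi_h$ is a maximin strategy, telescoping gives, for every $\nu$,
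$$\mathbb E_{p_1}V_1\le V^{\hat\pi,\nu}-\sum_h\mathbb E_{\hat\pi,\nu}e_h\le V^{\hat\pi,\nu}+H^2/m.$$
In the rest of the proof, $\mathbb E$ is taken under $(\pi^*,\nu')$, and $\mathcal E:=\sum_h\mathbb E|e_h|$. Since $\nu'_h$ is a minimax strategy, $V_h(x_h)\ge\mathbb E[Q_h(z_h)\mid x_h]$. Telescoping again gives $\mathbb E_{p_1}V_1\ge V^{\pi^*,\nu'}-\mathcal E\ge V^*-\mathcal E$. Therefore
$$V^*-\inf_\nu V^{\hat\pi,\nu}\le\mathcal E+H^2/m.\tag{6}$$

We next use a total variance argument (Azar et al., 2013). Let $g_h=\mathbb E[V_{h+1}(x_{h+1})\mid x_h]$ and $D_h=V_h(x_h)-g_h$. Rewards are nonnegative, so $D_h\ge-\mathbb E[|e_h|\mid x_h]$. Also $\sum_h\mathbb ED_h=\mathbb EV_1\le H$. Jensen's inequality and $V_{H+1}=0$ give
$$\sum_h\mathbb E\sigma_h^2\le\sum_h\mathbb E\big[V_h(x_h)^2-g_h^2\big]\le2H\sum_h\mathbb E(D_h)_+\le2H(H+\mathcal E).$$

By Assumption 1 and (1),
$$\mathbb E\ell_h\le C^*\mathbb E_{d_h^b}\ell_h\le2C^*\big(\mathbb E_{d_h^q}\ell_h+\eta\big)\le\bar\ell,$$
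where $\bar\ell=\tilde O(C^*d/K)$ is chosen to be at least $1/m$. Lemma 4 and the Cauchy–Schwarz inequality now yield
$$\mathcal E\lesssim\sqrt{H^2\bar\ell\,(H+\mathcal E)}+H^2\bar\ell,\qquad\text{hence}\qquad\mathcal E\lesssim\sqrt{H^3\bar\ell}+H^2\bar\ell.$$
If $H\bar\ell\le1$, the right side of (6) is $O(\sqrt{H^3\bar\ell})$. Otherwise, its left side is at most $H\le\sqrt{H^3\bar\ell}$. Adding the symmetric bound for the min-player finishes the proof. The total failure probability, including decoupling, is at most $\delta$. ∎

## D Proof of Lower Bounds

### D.1 Proof of Theorem 2

All instances have one action and zero reward. Features are padded with zeros when necessary.

**Part 1.** Let the states be i.i.d. uniform on $[0,1]$. If $2m>K$, some trajectory is selected at both steps 1 and 2. A next state in $\mathcal D_1$ then equals a starting state in $\mathcal D_2$. This event has probability zero under every $\mathrm{Ind}(q,m)$.

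**Part 2.** Take $d$ absorbing states with one-hot features. Let $p_1(j)=1/K$ for the *rare* states $j<d$. Let $Z\in[0,1]$ be the fraction of rare states absent from the output. For any subsampler, $\mathbb EZ\ge(1-1/K)^K\ge1/4$.

Now consider $\mathrm{Ind}(q,m)$ as in Definition 2. Let $\bar q=\frac1H\sum_hq_h$, and let $E$ be the set of rare states with $\bar q(j)<1/(4K)$. Closeness gives $|E|/(2K)-\eta\le|E|/(4K)$, so $|E|\le4K\eta$. Every other rare state is absent with probability at most $e^{-mH/(4K)}\le e^{-5}$. Comparing expectations,
$$\frac14\le\frac{4K\eta}{d-1}+e^{-5}+\frac1{10},$$
which implies the claim.

**Part 3.** Suppose that $mH\ge20K$. We draw an instance at random. Each step has its own $N$ states, divided uniformly at random into $d$ color classes of equal size, independently across steps. The feature of a state is the one-hot vector of its color. Draw $h_0$ uniformly from $[H]$. The initial state is uniform, and so is the next state at step $h_0$. At every other step, the next state is uniform among the states of the current color.

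Let $j_\tau$ be the color of trajectory $\tau$ after step $h_0$. These colors are i.i.d. uniform. As $N\to\infty$, the probability that two observed states coincide tends to zero. Given $h_0$, the colors of the trajectories, and no coincidence, the observed states are uniformly random distinct labels, by symmetry of the random partitions. Up to $o(1)$ in TV, the selected index sets $\mathcal J_1,\dots,\mathcal J_H$ are therefore independent of $h_0$ and the colors.

Let $c_\tau=|\{h>h_0:\tau\in\mathcal J_h\}|$, so that $\sum_\tau c_\tau^2\le mH^2$. Define
$$g(j)=\sum_\tau c_\tau\Big(\mathbf 1\{j_\tau=j\}-\frac1d\Big),\qquad X=\sum_{\tau\in\mathcal J_{h_0}}g(j_\tau),\qquad U=\frac md\sum_jg(j)^2.$$
Given the instance, these are functions of the output. Indeed, $g$ is the centered color count of the starting states after step $h_0$, and $X$ sums $g$ over the next-state colors in $\mathcal D_{h_0}$. Under any $\mathrm{Ind}(q,m)$, conditionally on $g$, the variable $X$ has mean zero and variance $U$. By Chebyshev's inequality, the event
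$$\mathcal F=\{X\ge m/4,\ U\le m^2/160\}$$
has probability at most $1/10$.

Now consider the actual output. Each trajectory has at most one last selection. Hence, with probability at least $1-2K/(mH)\ge9/10$ over $h_0$, at least half of $\mathcal J_{h_0}$ has $c_\tau\ge1$. Condition on such an $h_0$ and on the selections.

Expand $X$ as a sum over pairs of trajectories. The diagonal terms total at least $(1-1/d)m/2\ge3m/8$. The off-diagonal terms are centered, and are uncorrelated for distinct unordered pairs. Their sum has variance at most $2m\sum_\tau c_\tau^2/d\le2m^2H^2/d$. Also $\mathbb EU\le m^2H^2/d$. By the Chebyshev and Markov inequalities, $\mathcal F$ fails with conditional probability at most $288H^2/d\le1/10$.

Some instance therefore has $\Pr(\mathcal F)\ge4/5-o(1)$, which contradicts $\delta\le1/10$. ∎

### D.2 Proof of Theorem 5

We adapt the tabular construction of Xie et al. (2021) so that every policy is covered. Let $S=\lfloor d/2\rfloor-3\ge d/4$. The states are a start state, the states $1,\dots,S$, and two absorbing states called good and bad. Features are one-hot. The reward is 1 in the good state and 0 elsewhere.

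At the start, action $+1$ leads to a uniform state in $[S]$, and action $-1$ leads to the bad state. Fix signs $u_{h,i}\in\{\pm1\}$ and a number $\Delta\le1/2$. At steps $2\le h\le H/2$, action $a$ moves state $i$ to the good and bad states with probabilities
$$\frac{1+\Delta au_{h,i}}{2H}\qquad\text{and}\qquad\frac{1-\Delta au_{h,i}}{2H}.$$
Otherwise, and at all later steps, state $i$ stays in place. The behavior policy plays $+1$ at the start with probability $4/C^*$ and is uniform elsewhere.

For any policy, the density ratio is at most $C^*/4$ at the start, $C^*/2$ on $[S]$, $(1+\Delta)C^*/2$ at the good state, and $4$ at the bad state. So Assumption 1 holds.

Playing $+1$ at the start can only increase the value. After it, state $i$ is occupied at step $h\le H/2$ with probability at least $1/(2S)$, and a wrong sign there costs $\Delta(H-h)/H\ge\Delta/2$. Hence
$$\mathrm{Gap}\ge\frac\Delta{4S}\sum_{h,i}\hat\pi_h(-u_{h,i}\mid i).$$
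Flipping one sign changes the law of the dataset by a KL divergence of at most
$$\frac{4K}{C^*S}\cdot\frac\Delta H\log\frac{1+\Delta}{1-\Delta}\le\frac{12K\Delta^2}{C^*SH}.$$
Choose $\Delta=\min\{1/2,\sqrt{C^*SH/(24K)}\}$. By Pinsker's inequality, neighboring instances are within TV distance $1/2$. For uniformly random signs, each probability $\hat\pi_h(-u_{h,i}\mid i)$ then has expectation at least $1/4$. There are $\Omega(SH)$ signs, so $\mathbb E\,\mathrm{Gap}\gtrsim H\Delta$. ∎

## E Technical Lemmas

**Lemma 5 (Bernstein's inequality; Boucheron et al., 2013; Tropp, 2012).** *Let $X_i$ be independent and centered, with $|X_i|\le b$ and $\sum_i\mathbb EX_i^2\le\sigma^2$. With probability at least $1-2e^{-t}$,*
$$\Big|\sum_iX_i\Big|\le\sigma\sqrt{2t}+2bt/3.$$
*For $p\ge2$, the $L_p$ norm of the sum is $O(\sigma\sqrt p+bp)$. For symmetric $d\times d$ matrices, the tail bound holds in operator norm with probability at least $1-2de^{-t}$.*

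**Lemma 6 (Bousquet's inequality with symmetrization and contraction; Boucheron et al., 2013, Chapters 11–12).** *Let $u_1,\dots,u_k$ be i.i.d. copies of $u$, and let $\sigma_i$ be independent random signs. Suppose that $|w^\top u|\le b$ and $\mathbb E(w^\top u)^2\le b$ for all $w\in\mathcal W\subset\mathbb R^d$. With probability at least $1-e^{-t}$,*
$$\sup_{w\in\mathcal W}\Big|\frac1k\sum_i(w^\top u_i)_+-\mathbb E(w^\top u)_+\Big|\lesssim\mathbb E\sup_{w\in\mathcal W}\Big|\frac1k\sum_i\sigma_iw^\top u_i\Big|+\sqrt{\frac{bt}k}+\frac{bt}k.$$

**Lemma 7 (Hybrid argument).** *Suppose that $X_1,\dots,X_{i-1}$ are $\mathcal G_i$-measurable for every $i$, and let $Q_i$ be fixed laws. Then*
$$\mathrm{TV}\Big(\mathrm{Law}(X_1,\dots,X_n),\bigotimes_iQ_i\Big)\le\sum_i\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(X_i\mid\mathcal G_i),Q_i\big).$$

*Proof.* Replace $X_n,X_{n-1},\dots,X_1$ one at a time by independent draws from the $Q_i$. By convexity of TV, replacing $X_i$ costs at most the $i$-th term. ∎

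**Lemma 8.** *(a) (Elliptical potential; Abbasi-Yadkori et al., 2011.) If $\Sigma_0\succ0$ and $\Sigma_i=\Sigma_{i-1}+y_iy_i^\top$, then*
$$\sum_{i\le n}\min\{1,\|y_i\|^2_{\Sigma_{i-1}^{-1}}\}\le2\log\frac{\det\Sigma_n}{\det\Sigma_0}.$$
*(b) If $X_i\in[0,1]$ is adapted to $(\mathcal F_i)$, then with probability at least $1-\delta$,*
$$\sum_{i\le n}\mathbb E[X_i\mid\mathcal F_{i-1}]\le2\sum_{i\le n}X_i+2\log(1/\delta).$$

*Proof of (b).* Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\big(\sum_i(\tfrac12\mathbb E[X_i\mid\mathcal F_{i-1}]-X_i)\big)$ is a supermartingale. Apply Markov's inequality. ∎
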